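\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dbE}{\mathbb E}\newcommand{\dbF}{\mathbb F}\newcommand{\dbK}{\mathbb K}
\newcommand{\dbP}{\mathbb P}\newcommand{\dbR}{\mathbb R}\newcommand{\dbU}{\mathbb U}
\newcommand{\cB}{\mathcal B}\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}\newcommand{\cJ}{\mathcal J}\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}\newcommand{\cZ}{\mathcal Z}
\newcommand{\e}{\varepsilon}\newcommand{\one}{\mathbf 1}
\newcommand{\les}{\leqslant}\newcommand{\ges}{\geqslant}
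\newcommand{\lan}{\langle}\newcommand{\ran}{\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf The Exponents of Exact Controllability\\ for Linear Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear controlled stochastic differential equation with bounded random coefficients, consider the pairs $1<r\les p<\infty$ such that every terminal state in $L^p$ can be reached by an adapted control in $L^r(\Omega;L^2(0,T))$. It is proved that a set of pairs arises in this way if and only if it is monotone, is $\sigma$-compact, and has an open trace on the diagonal. Each such set is realized by a planar system whose coefficients are deterministic except for one random sign. In particular, the exponents $p$ for which a system is $L^p$-exactly controllable can form any open subset of $(1,\infty)$. It is also shown that, for $p>1$, exact controllability by the mixed-norm classes $\dbU^{p,\rho,\sigma}$ of Wang, Yang, Yong and Yu is impossible, under their hypotheses, unless $\rho=\sigma=\infty$.
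\end{abstract}

\noindent{\bf Keywords:} $L^p$-exact controllability, random coefficients, observability inequality, loss of integrability, zigzag martingale.

\medskip

\noindent{\bf AMS subject classification:} 93B05, 93B07, 60H10, 60G44

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\cF,\dbP)$ carrying a standard Brownian motion $W=(W_1,\dots,W_d)$, with augmented natural filtration $\dbF=\{\cF_t\}_{t\ges0}$. We are concerned with the controlled linear system
\begin{equation}\label{state}
dX(t)=\big[A(t)X(t)+B(t)u(t)\big]dt+\sum_{k=1}^d\big[C_k(t)X(t)+D_k(t)u(t)\big]dW_k(t),\qquad t\in[0,T],
\end{equation}
with state in $\dbR^n$, control in $\dbR^m$ and progressively measurable coefficients. Following Wang--Yang--Yong--Yu \cite{WYYY}, we say that \eqref{state} is {\it $L^p$-exactly controllable} by a class of controls if every $x\in\dbR^n$ can be steered to every $\xi\in L^p_{\cF_T}(\Omega;\dbR^n)$ at time $T$ by a control from that class. Two of the classes used in \cite{WYYY} are
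\begin{align*}
\dbU^r&=L^r_\dbF(\Omega;L^2(0,T;\dbR^m)),\\
\cU^r&=\big\{u\bigm|Bu\in L^r_\dbF(\Omega;L^1(0,T;\dbR^n)),\ D_ku\in L^r_\dbF(\Omega;L^2(0,T;\dbR^n)),\ 1\les k\les d\big\}.
\end{align*}
Thus the notion involves two exponents: $p$ for the target, and $r\les p$ for the control.

\medskip

Most of the existing theory is set in $L^2$. Peng \cite{Peng} found a rank condition for constant coefficients, and Liu--Peng \cite{LP} gave a Gramian criterion for time-varying ones. More recently, Sun \cite{Sun} obtained Hautus-type tests, and L\"u--Wang \cite{LW} classified the $L^2$ controllability properties of all constant coefficient systems, with no restriction on the rank of the $D_k$. The problem of reaching a random hyperplane was studied by Wang--Yu \cite{WY}. The role of drift controls that are merely integrable in time, as in $\cU^r$, was discovered by L\"u--Yong--Zhang \cite{LYZ}.

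General exponents are treated in \cite{WYYY}.\footnote{Results of \cite{WYYY} are numbered as in its arXiv version.} If $d=1$, the coefficients are bounded and $DD^\top\ges\delta I$, then $L^p$-exact controllability by $\cU^p$ is equivalent to the invertibility of a matrix that does not involve $p$ (\cite[Theorem 3.7]{WYYY}). If $D=0$ and $BB^\top\ges\delta I$, then the system is $L^p$-exactly controllable by $\cU^r$ whenever $1<r<p$ (\cite[Theorem 3.2]{WYYY}). The case of a degenerate nonzero $D$ was left open there. These two results suggest that the exponent of the target might never matter, at least if the control may lose a little integrability.

\medskip

In this paper we show that this is false, and we determine exactly how the answer can depend on the exponents. Call the set of all $(p,r)$ for which \eqref{state} is $L^p$-exactly controllable by $\dbU^r$ the {\it controllability region} of the system. For bounded coefficients, this region is monotone and $\sigma$-compact, and its trace on the diagonal $r=p$ is open (Theorem \ref{necessary}). Our main result, Theorem \ref{main}, says that there is no other restriction. Every set with these three properties is the region of a system
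\begin{equation}\label{model}
\left\{\begin{aligned}
dX_1(t)&=\phantom{-\e}\one_{[T/2,T]}(t)u_3(t)\,dt+\chi_1(t)u_1(t)\,dW(t),\\
dX_2(t)&=-\e\one_{[T/2,T]}(t)u_3(t)\,dt+\chi_2(t)u_2(t)\,dW(t),
\end{aligned}\right.
\end{equation}
for the classes $\dbU^r$ and $\cU^r$ simultaneously. Here $d=1$, and $\chi_1,\chi_2$ are two fixed deterministic indicator functions that never vanish together. The only thing that depends on the prescribed set is the $\cF_{T/2}$-measurable sign $\e\in\{-1,1\}$.

For instance, a system can be $L^p$-exactly controllable by $\dbU^p$ for every $p\in(1,\infty)$ except $p=2$, or precisely for $p$ outside a Cantor set. It can also reach all $L^p$ targets by controls in $\dbU^r$ precisely when $r\les\sqrt p$. Hence no criterion that is free of $p$ can cover degenerate $D$ with random coefficients, and the $L^2$ theory does not determine the $L^p$ theory.

The duality theory of \cite{WYYY} is developed for further classes, which depend on two integrability exponents $\rho,\sigma$ of the coefficients. We show that, for $p>1$, none of them other than $\dbU^p$ ever yields $L^p$-exact controllability (Theorem \ref{nogo}).

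\medskip

Several ideas come from elsewhere. Openness in the exponent is an instance of Shneiberg's principle \cite{Sh,KM}, and we use its usual proof. It is known that the closedness in $L^p$ of a space of stochastic integrals is governed by reverse H\"older inequalities, which are sensitive to $p$; see Delbaen--Monat--Schachermayer--Schweizer--Stricker \cite{DMSSS} and Grandits--Krawczyk \cite{GK}. A weighted shift whose range fails to be closed on one interval of exponents appears in the work of Ivanov--Kalton \cite{IK} on interpolation of subspaces. Zigzag martingales are due to Burkholder \cite{Bu}, and our test martingales are similar in spirit to Faraco's staircase laminates \cite{Fa}. The new ingredients are a random sign that forces {\it every} zigzag martingale to obey a weighted shift recursion up to an observed error, and a covering lemma that assembles countably many shifts into a prescribed region.

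\medskip

Section 2 contains notation and the duality that we need. The three restrictions on a region are derived in Section 3, and the converse is proved in Section 4. Section 5 deals with the remaining classes of controls.

\section{Preliminaries}

For $q\in(1,\infty)$, let $q'=q/(q-1)$. We abbreviate $L^q_{\cF_T}(\Omega;\dbR^n)$ to $L^q$, and write $\dbE_t=\dbE[\,\cdot\,|\cF_t]$. For a random variable $\eta$ and a process $\varphi$, put
$$\|\eta\|_q=(\dbE|\eta|^q)^{1/q},\qquad\|\varphi\|_{(q)}=\Big\|\Big(\int_0^T|\varphi(t)|^2dt\Big)^{1/2}\Big\|_q,\qquad\varphi^*=\sup_{t\in[0,T]}|\varphi(t)|.$$
The subscript $\dbF$ indicates progressive measurability, which is required of all controls. The letter $K$ stands for a constant whose value may change. We use the following hypotheses.

\medskip

{\bf(H1)} The processes $A,C_1,\dots,C_d$ are bounded.

\smallskip

{\bf(H2)$_\infty$} $B\in L^\infty_\dbF(\Omega;L^2(0,T;\dbR^{n\times m}))$, and $D_1,\dots,D_d$ are bounded.

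\medskip

Under (H1), for $u\in\cU^q$ the solution $X=X(\cdot\,;x,u)$ of \eqref{state} satisfies (\cite[Proposition 2.2]{WYYY})
\begin{equation}\label{forward}
\|X^*\|_q\les K\Big(|x|+\Big\|\int_0^T|Bu|\,dt\Big\|_q+\sum_{k=1}^d\|D_ku\|_{(q)}\Big).
\end{equation}
The constant comes from the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities, and is locally bounded in $q$. Put $\dbK u=X(T;0,u)$. Since $X(T;x,0)$ has moments of all orders, the system is $L^p$-exactly controllable by a class if and only if the image of that class under $\dbK$ contains $L^p$.

For $\eta\in L^q$, the adjoint equation
\begin{equation}\label{adjoint}
dY=-\Big[A^\top Y+\sum_{k=1}^dC_k^\top Z_k\Big]dt+\sum_{k=1}^dZ_k\,dW_k,\qquad Y(T)=\eta,
\end{equation}
has a unique adapted solution with $\|Y^*\|_q+\|Z\|_{(q)}\les K\|\eta\|_q$; see \cite{BDHPS}. We put
$$\dbK^*\eta=B^\top Y+\sum_{k=1}^dD_k^\top Z_k.$$
If (H2)$_\infty$ also holds, then $\dbU^q\subseteq\cU^q$ and $\|\dbK^*\eta\|_{(q)}\les K\|\eta\|_q$. Moreover, It\^o's formula gives
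\begin{equation}\label{duality}
\dbE\lan\dbK u,\eta\ran=\dbE\int_0^T\lan u,\dbK^*\eta\ran dt,\qquad u\in\dbU^r,\ \eta\in L^{r'}.
\end{equation}
The next result is the two-exponent form of \cite[Theorem 4.2]{WYYY}.

\begin{proposition}\label{dual}
Let {\rm(H1)} and {\rm(H2)$_\infty$} hold, and let $1<r\les p<\infty$.

{\rm(i)} An element $\xi\in L^r$ belongs to $\dbK(\dbU^r)$ if and only if there is a $K$ such that $|\dbE\lan\xi,\eta\ran|\les K\|\dbK^*\eta\|_{(r')}$ for all $\eta\in L^{r'}$.

{\rm(ii)} System \eqref{state} is $L^p$-exactly controllable by $\dbU^r$ if and only if, for some $K$,
\begin{equation}\label{obs}
\|\eta\|_{p'}\les K\|\dbK^*\eta\|_{(r')},\qquad\forall\eta\in L^{r'}.
\end{equation}
\end{proposition}

\begin{proof}
(i) Necessity follows from \eqref{duality}. Conversely, by the BDG inequality,
$$\int_0^T\dbK^*\eta\,dW_1\longmapsto\dbE\lan\xi,\eta\ran$$
is a well-defined bounded functional on a subspace of $L^{r'}_{\cF_T}(\Omega;\dbR^m)$. By the Hahn--Banach theorem, it is represented by some $\zeta\in L^r_{\cF_T}(\Omega;\dbR^m)$. Let $u\in\dbU^r$ be the integrand of $dW_1$ in the martingale representation of $\zeta$. Then $\dbE\lan\xi,\eta\ran=\dbE\int_0^T\lan u,\dbK^*\eta\ran dt$ for all $\eta\in L^{r'}$, so $\xi=\dbK u$.

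(ii) Sufficiency follows from (i) and H\"older's inequality. Conversely, if $L^p\subseteq\dbK(\dbU^r)$, then by (i) the set $\{\eta\in L^{r'}\mid\|\dbK^*\eta\|_{(r')}\les1\}$ is weakly bounded in $L^{p'}$. It is therefore bounded, which is \eqref{obs}.
\end{proof}

\section{Controllability Regions}

\begin{definition}
Let $\Delta=\{(p,r)\mid1<r\les p<\infty\}$. The {\it controllability regions} $\Sigma$ and $\widehat\Sigma$ of \eqref{state} consist of those $(p,r)\in\Delta$ for which the system is $L^p$-exactly controllable by $\dbU^r$ and by $\cU^r$, respectively.
\end{definition}

Under (H1) and (H2)$_\infty$ we have $\Sigma\subseteq\widehat\Sigma$. Consider the following properties of a set $\Sigma_0\subseteq\Delta$.

\medskip

{\bf(R1)} (Monotonicity) If $(p,r)\in\Sigma_0$, $\tilde p\ges p$ and $1<\tilde r\les r$, then $(\tilde p,\tilde r)\in\Sigma_0$.

\smallskip

{\bf(R2)} $\Sigma_0$ is a countable union of compact sets.

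\smallskip

{\bf(R3)} The set $\{p\mid(p,p)\in\Sigma_0\}$ is open.

\begin{theorem}\label{necessary}
Let {\rm(H1)} hold. Then $\widehat\Sigma$ satisfies {\rm(R1)} and {\rm(R3)}. If {\rm(H2)$_\infty$} also holds, then $\Sigma$ satisfies {\rm(R1)--(R3)}.
\end{theorem}

\begin{proof}
Property (R1) is immediate. For (R2), note that by density it suffices to require \eqref{obs} for bounded $\eta$. For such $\eta$, both sides of \eqref{obs} are finite and continuous in $(p,r)$. Thus, for each integer $K$, the pairs satisfying \eqref{obs} form a relatively closed subset of the $\sigma$-compact space $\Delta$. The union of these sets is $\Sigma$.

We prove (R3) for both regions together. For $\Sigma$ and $\widehat\Sigma$ respectively, let
$$c_u(t)=\Big(\int_0^t|u|^2ds\Big)^{1/2}\qquad\text{or}\qquad c_u(t)=\int_0^t|Bu|\,ds+\Big(\int_0^t\sum_k|D_ku|^2ds\Big)^{1/2}.$$
The class with exponent $q$ is then $\{u\mid[u]_q<\infty\}$, where $[u]_q=\|c_u(T)\|_q$. It is complete for this seminorm. Indeed, in the second case, if $\sum_i[u_i]_q<\infty$, then $\sum_i(Bu_i,D_1u_i,\dots,D_du_i)$ converges in norm and almost everywhere. The sum lies pointwise in the range of the stacked matrix $(B;D_1;\dots;D_d)$, and applying the pseudo-inverse of that matrix gives a limit control. We allow complex controls, extending $\dbK$ by linearity.

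Suppose that $(p,p)$ is in the region. By the open mapping theorem, there is a $K_0$ such that each $\xi$ with $\|\xi\|_p=1$ equals $\dbK u$ for some $u$ with $[u]_p\les K_0$. Fix $z_0\in(0,1/4)$ with $1+z_0<p$. For such $\xi,u$ and complex $z$ with $|z|<z_0$, define
$$\xi_z=|\xi|^z\xi,\qquad u_z(t)=(1+c_u(t))^zu(t),\qquad p(z)=\frac p{1+\operatorname{Re}z},$$
where $\xi_z=0$ if $\xi=0$. Then $\|\xi_z\|_{p(z)}=1$, and
$$c_{u_z}(T)\les4(1+c_u(T))^{1+\operatorname{Re}z}.$$
This is clear if $\operatorname{Re}z\ges0$. If $\operatorname{Re}z=-a<0$, it follows because each summand $f$ of $c_u$ satisfies
$$\int_0^T(1+f)^{-a}df\les\frac{(1+f(T))^{1-a}}{1-a},\qquad\int_0^T(1+f)^{-2a}d(f^2)\les\frac{(1+f(T))^{2-2a}}{1-a}.$$
By \eqref{forward}, there is a $K_1\ges1$, independent of $\xi$ and $z$, such that
$$[u_z]_{p(z)}+\|\dbK u_z-\xi_z\|_{p(z)}\les K_1.$$
Expanding the powers in series shows that $z\mapsto\dbK u_z-\xi_z$ is holomorphic with values in the complexification of $L^{p/(1+z_0)}$.

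Let $w$ be real with $|w|\les z_0/(2K_1)$, and put $q=p(w)$. For a simple $\eta$ with $\|\eta\|_{q'}=1$, set $\eta_z=|\eta|^{q'(w-z)/p}\eta$, so that $\|\eta_z\|_{p(z)'}=1$. The function
$$g(z)=\dbE\big[\eta_z^\top(\dbK u_z-\xi_z)\big]$$
is holomorphic for $|z|<z_0$, is bounded by $K_1$, and vanishes at $0$. Schwarz's lemma gives $|g(w)|\les1/2$. Hence $\|\dbK u_w-\xi_w\|_q\les1/2$.

Every unit vector of $L^q$ has the form $\xi_w$. It is thus within $1/2$ of some $\dbK v$, with $v$ real and $[v]_q\les K_1$. Applying this repeatedly to the error and summing the controls, we reach every element of $L^q$. So $(q,q)$ is in the region for all $q$ near $p$.
\end{proof}

\section{Systems with a Prescribed Region}

In this section $d=1$. Let $S=T/2$, and for $k\ges0$ put
$$t_k^i=S(1-2^{-3k-i-1})\quad(0\les i\les3),\qquad t_k=t_k^0,\qquad T_k^i=[t_k^i,t_k^{i+1})\quad(0\les i\les2).$$
Thus $t_k^3=t_{k+1}$, and $[T/4,S)$ is divided into rounds $[t_k,t_{k+1})$, each made of the three intervals $T_k^0,T_k^1,T_k^2$. The functions in \eqref{model} are
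$$\chi_i=1-\one_{E_i},\qquad E_i=\bigcup_{k\ges0}T_k^i,\qquad i=1,2.$$
System \eqref{model} has $n=2$, $m=3$, $A=C=0$, and bounded $B$ and $D$. Our main result is the following.

\begin{theorem}\label{main}
Let $\Sigma_0\subseteq\Delta$ satisfy {\rm(R1)--(R3)}. Then there is an $\cF_{T/2}$-measurable $\e:\Omega\to\{-1,1\}$ such that system \eqref{model} has
$$\Sigma=\widehat\Sigma=\Sigma_0.$$
Moreover, for every $p\in(1,\infty)$, the set $\dbK(\dbU^p)$ is dense in $L^p$ and contains all deterministic vectors.
\end{theorem}

The last assertion says that these systems are approximately controllable and exactly null controllable for every exponent, even when $\Sigma_0$ is empty. The proof takes up the rest of this section.

\subsection{Reduction to zigzag martingales}

For system \eqref{model}, the adjoint state is the martingale $Y(t)=\dbE_t\eta$, with $dY=Z\,dW$. In this section, the subscripts $1,2$ on $\eta,Y,Z$ denote coordinates in $\dbR^2$. We have
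$$\dbK^*\eta=\big(\chi_1Z_1,\ \chi_2Z_2,\ \one_{[S,T]}(Y_1-\e Y_2)\big).$$
Call $\eta$ a {\it zigzag} if $\chi_1Z_1=\chi_2Z_2=0$, that is, if $Y_i$ moves only on $E_i$ for $i=1,2$. Let $\cZ^q$ be the set of zigzags in $L^q$, and put
$$b(\eta)=\eta_1-\e\eta_2.$$

\begin{lemma}\label{reduction}
Let $(p,r)\in\Delta$.

{\rm(i)} If $\|\eta\|_{p'}\les K\|b(\eta)\|_{r'}$ for all $\eta\in\cZ^{r'}$, then $(p,r)\in\Sigma$.

{\rm(ii)} If there are bounded zigzags $\eta^j$ with $\sup_j\|b(\eta^j)\|_{r'}<\infty$ and $\sup_j\|\eta^j\|_{p'}=\infty$, then $(p,r)\notin\widehat\Sigma$.
\end{lemma}

\begin{proof}
(i) For $\eta\in L^q$, let $\bar\eta_i=\eta_i-\int_0^T\chi_iZ_i\,dW$. Then $\bar\eta\in\cZ^q$, and the BDG inequality gives $\|\eta-\bar\eta\|_q\les K\|\dbK^*\eta\|_{(q)}$. A zigzag is $\cF_S$-measurable, so $\dbK^*\bar\eta=(0,0,\one_{[S,T]}b(\bar\eta))$. Since $\dbK^*$ is bounded, we obtain
\begin{equation}\label{split}
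\dbE\bar\eta=\dbE\eta,\qquad\|\eta-\bar\eta\|_q+\|b(\bar\eta)\|_q\les K\|\dbK^*\eta\|_{(q)}.
\end{equation}
Taking $q=r'\ges p'$ and applying the hypothesis to $\bar\eta$ yields \eqref{obs}.

(ii) Suppose that every $\xi\in L^p$ equals $\dbK u$ for some $u\in\cU^r$. The martingale $\int\chi_iu_i\,dW$ has zero covariation with $t\mapsto\dbE_t\eta^j_i$. Hence
$$|\dbE\lan\xi,\eta^j\ran|=\Big|\dbE\Big[b(\eta^j)\int_S^Tu_3\,dt\Big]\Big|\les\|b(\eta^j)\|_{r'}\Big\|\int_0^T|Bu|\,dt\Big\|_r.$$
Thus $\{\eta^j\}$ is weakly bounded in $L^{p'}$, and so bounded. This is a contradiction.
\end{proof}

\subsection{The random sign}

The sign depends on the following data, which will be chosen in Subsection 4.4: for each $j\ges1$, a number $\pi_j>0$, an interval $[l_j,h_j]\subseteq[0,1]$, and integers $0\les M_j\les N_j$. We require $\sum_j\pi_j=1$, and set
$$\theta_{j,k}=\begin{cases}2^{-h_j},&0\les k<M_j,\\2^{-l_j},&M_j\les k<N_j,\\0,&k\ges N_j.\end{cases}$$
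Let $\lambda$ be a function of $W(t_0)$ with $\dbP(\lambda=j)=\pi_j$. Let $V_k^i$ be a function of the increment of $W$ over $T_k^i$ that is uniformly distributed on $(0,1)$. Define
$$\kappa=\min\{k\ges0\mid V_k^0\les1/2\},\qquad\zeta_k^i=\begin{cases}1,&V_k^i\les(1+\theta_{\lambda,k})/2,\\-1,&\text{otherwise,}\end{cases}\qquad i=1,2,$$
and
\begin{equation}\label{sign}
\e_k=\prod_{0\les\ell<k}\zeta_\ell^1\zeta_\ell^2,\qquad\e=\e_\kappa.
\end{equation}
In words, each round begins with a fair coin that decides whether to stop. If we go on, the current sign is multiplied by two biased signs, drawn during $T_k^1$ and $T_k^2$. Note that $\e_k$ is $\cF_{t_k}$-measurable, and that
$$\dbE_{t_k^i}\zeta_k^i=\theta_{\lambda,k},\qquad\dbP(\lambda=j,\ \kappa\ges k)=\pi_j2^{-k}.$$
We write $\|\cdot\|_{q,j}$ for the $L^q$ norm under $\dbP(\,\cdot\,|\lambda=j)$.

\begin{lemma}\label{upper}
Let $1<q<\infty$ and $\eta\in\cZ^q$.

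{\rm(i)} For each $j$ there is a constant $K_j$, depending only on $q$ and $N_j$, such that $\|\eta\|_{q,j}\les K_j\|b(\eta)\|_{q,j}$. Moreover,
\begin{equation}\label{mean}
|\dbE\eta|\les K_1\pi_1^{-1/q}\|b(\eta)\|_q.
\end{equation}

{\rm(ii)} If $\dist(1/q,[l_j,h_j])\ges\delta>0$, then, with $K$ depending only on $q$,
$$\|\eta\|_{q,j}\les\frac K\delta\big(|\dbE\eta|+\|b(\eta)\|_{q,j}\big).$$
\end{lemma}

\begin{proof}
Fix $j$, and put
$$b_k=Y_1(t_k)-\e_kY_2(t_k),\qquad\alpha_k=\|Y_2(t_k)\one_{\{\kappa=k\}}\|_{q,j},\qquad\beta_k=\|b_k\one_{\{\kappa=k\}}\|_{q,j}.$$

{\it Step 1. The motion after stopping.} The time $\tau=t_\kappa^1$ is a stopping time, and $\lambda,\e$ are $\cF_\tau$-measurable. Since $Y$ is constant on each $T_k^0$, we have $Y(\tau)=Y(t_\kappa)$. Hence
$$b_\kappa=\dbE[b(\eta)|\cF_\tau],\qquad b(\eta)-b_\kappa=\int_\tau^T(Z_1-\e Z_2)\,dW.$$
As $E_1\cap E_2=\emptyset$, we have $(Z_1-\e Z_2)^2=|Z|^2$. After multiplication by $\one_{\{\lambda=j\}}$, the BDG and Doob inequalities therefore give
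$$\|\eta-Y(\tau)\|_{q,j}\les K\|b(\eta)-b_\kappa\|_{q,j}\les2K\|b(\eta)\|_{q,j}.$$
Also $|Y(\tau)|\les2|Y_2(\tau)|+|b_\kappa|$, while $\|\alpha\|_{\ell^q}=\|Y_2(\tau)\|_{q,j}<\infty$ and $\|\beta\|_{\ell^q}=\|b_\kappa\|_{q,j}$. Consequently, with $K$ depending only on $q$,
\begin{equation}\label{step1}
\|\eta\|_{q,j}\les2\|\alpha\|_{\ell^q}+K\|b(\eta)\|_{q,j},\qquad\|\beta\|_{\ell^q}\les\|b(\eta)\|_{q,j}.
\end{equation}

{\it Step 2. A recursion.} We claim that
\begin{equation}\label{shift}
\big|\alpha_k-2^{1/q}\theta_{j,k}\alpha_{k+1}\big|\les4\beta_{k+1},\qquad k\ges0.
\end{equation}
Since $\eta$ is a zigzag, $Y_1(t_{k+1})=Y_1(t_k^2)$ and $Y_2(t_k^2)=Y_2(t_k)$. Condition the identity
$$\e_{k+1}b_{k+1}=\e_k\zeta_k^1\zeta_k^2Y_1(t_{k+1})-Y_2(t_{k+1})$$
on $\cF_{t_k^2}$. On $\{\lambda=j\}$, this gives
$$\dbE_{t_k^2}[\e_{k+1}b_{k+1}]=\theta_{j,k}\e_k\zeta_k^1Y_1(t_{k+1})-Y_2(t_k).$$
The event $G=\{\kappa\ges k+1\}$ belongs to $\cF_{t_k^2}$. By the conditional Jensen inequality,
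$$\Big|\,\|Y_2(t_k)\one_G\|_{q,j}-\theta_{j,k}\|Y_1(t_{k+1})\one_G\|_{q,j}\Big|\les\|b_{k+1}\one_G\|_{q,j}.$$
The moduli of $Y_1(t_{k+1})$ and $Y_2(t_{k+1})$ differ by at most $|b_{k+1}|$, and $\theta_{j,k}\les1$. Therefore
\begin{equation}\label{preshift}
\Big|\,\|Y_2(t_k)\one_G\|_{q,j}-\theta_{j,k}\|Y_2(t_{k+1})\one_G\|_{q,j}\Big|\les2\|b_{k+1}\one_G\|_{q,j}.
\end{equation}
Since $V_\ell^0$ is independent of $\cF_{t_\ell}$, every $\cF_{t_\ell}$-measurable $f$ satisfies
$$\|f\one_{\{\kappa=\ell\}}\|_{q,j}=\|f\one_{\{\kappa\ges\ell+1\}}\|_{q,j}=2^{-1/q}\|f\one_{\{\kappa\ges\ell\}}\|_{q,j}.$$
Taking $\ell=k$ and $\ell=k+1$, we see that the three norms in \eqref{preshift} are $\alpha_k$, $2^{1/q}\alpha_{k+1}$ and $2^{1/q}\beta_{k+1}$. This proves \eqref{shift}.

{\it Step 3. Solving the recursion.} By \eqref{shift}, we have $\alpha_k\les4\beta_{k+1}$ for $k\ges N_j$, and $\alpha_k\les2\alpha_{k+1}+4\beta_{k+1}$ for all $k$. A backward induction from $k=N_j$ bounds $\|\alpha\|_{\ell^q}$ by a multiple of $\|\beta\|_{\ell^q}$, the factor depending only on $N_j$. With \eqref{step1}, this gives the first claim of (i). Since $Y$ is constant on $[0,t_0]$, we have $\dbE\eta=\dbE[\eta|\lambda=1]$, and \eqref{mean} follows. For the same reason, $\alpha_0\les|\dbE\eta|$.

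For (ii), suppose first that $1/q\les l_j-\delta$. Then $2^{1/q}\theta_{j,k}\les2^{-\delta}$ for all $k$, so \eqref{shift} gives
$$\|\alpha\|_{\ell^q}\les2^{-\delta}\|\alpha\|_{\ell^q}+4\|\beta\|_{\ell^q}.$$
Suppose next that $1/q\ges h_j+\delta$. For $k<N_j$ we have $2^{1/q}\theta_{j,k}\ges2^\delta$, whence $\alpha_{k+1}\les2^{-\delta}\alpha_k+4\beta_{k+1}$. For $k\ges N_j$ we have $\alpha_{k+1}\les4\beta_{k+2}$. Thus
$$\|\alpha\|_{\ell^q}\les|\dbE\eta|+2^{-\delta}\|\alpha\|_{\ell^q}+8\|\beta\|_{\ell^q}.$$
In both cases $\delta\les1$, so $1-2^{-\delta}\ges\delta/2$. As $\|\alpha\|_{\ell^q}$ is finite, (ii) follows from \eqref{step1}.
\end{proof}

The next lemma shows what happens at exponents inside $[l_j,h_j]$.

\begin{lemma}\label{lower}
For each $j$ there is a bounded zigzag $\eta^j$ such that, for all $q\in(1,\infty)$,
$$\|\eta^j\|_q\ges\pi_j2^{M_j(h_j-1/q)},\qquad\|b(\eta^j)\|_q\les2+2^{1+M_j-N_j(1/q-l_j)}.$$
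\end{lemma}

\begin{proof}
For $k<N_j$ and $i=1,2$, let $f_k^i=\zeta_k^i/\theta_{j,k}$ on the event $\{\lambda=j,\ \kappa>k\}$, and $f_k^i=1$ elsewhere. This event belongs to $\cF_{t_k^1}$. So $f_k^i$ is $\cF_{t_k^{i+1}}$-measurable, and $\dbE_{t_k^i}f_k^i=1$. It follows that
$$\eta_i^j=\prod_{k<N_j}f_k^i,\qquad i=1,2,$$
defines a bounded zigzag. All the factors have modulus at least $1$. On $\{\lambda=j,\ \kappa\ges M_j\}$, which has probability $\pi_j2^{-M_j}$, we have $|\eta^j|\ges2^{M_jh_j}$. This gives the first inequality.

On $\{\lambda\ne j\}$ we have $|b(\eta^j)|=|1-\e|\les2$. On $\{\lambda=j,\ \kappa\les N_j\}$, definition \eqref{sign} gives $\eta_1^j=\e\eta_2^j$, so $b(\eta^j)=0$. The remaining event has probability at most $2^{-N_j}$, and on it
$$|b(\eta^j)|\les2\cdot2^{M_jh_j+(N_j-M_j)l_j}\les2^{1+M_j+N_jl_j}.$$
The second inequality follows.
\end{proof}

\subsection{A covering lemma}

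Let $\cJ$ be the set of nonempty compact intervals contained in $(0,1)$, including single points. Its topology is that of convergence of the endpoints. For $I=[l,h]$, write $I^\delta=[l-\delta,h+\delta]$. A subset of $\cJ$ is {\it hereditary} if it contains all the compact subintervals of each of its members.

\begin{lemma}\label{cover}
Let $\cB$ be a nonempty hereditary $G_\delta$ subset of $\cJ$, and let $F\subseteq(0,1)$ be the union of its members. There are $I_j\in\cJ$ with both endpoints in $F$, and positive numbers $\delta_j\to0$ with $I_j^{2\delta_j}\in\cJ$, such that:

{\rm(i)} every $J\in\cB$ is contained in $I_j$ for infinitely many $j$;

{\rm(ii)} every $J\in\cJ\setminus\cB$ is contained in $I_j^{2\delta_j}$ for only finitely many $j$.
\end{lemma}

\begin{proof}
Write $\cB=\bigcap_{i\ges1}\cG_i$ with $\cG_i$ open and decreasing. Replace $\cG_i$ by the set of intervals all of whose subintervals lie in $\cG_i$. This set contains $\cB$, and it is open because the subintervals of a given interval form a compact set. So we may assume that each $\cG_i$ is hereditary.

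For each $i$, we shall construct a countable family of pairs $(I,\delta)$ such that:
\begin{itemize}
\item[(a)] the endpoints of $I$ lie in $F$, and $I^{2\delta}\in\cG_i$;
\item[(b)] every $J\in\cB$ lies in some $I$;
\item[(c)] every $J\notin\cB$ lies in $I^{2\delta}$ for only finitely many of the pairs.
\end{itemize}
This is enough. Indeed, list the pairs of all these families in one sequence, keeping repetitions, and decrease the $\delta_j$ so that they tend to $0$. Then (b) gives (i). An interval $J\notin\cB$ is outside $\cG_i$ for all large $i$, so by (a) it lies in no $I^{2\delta}$ from those families. Together with (c), this gives (ii).

Fix $i$. Let $\cH$ be the closure of $\cJ\setminus\cB$ in $\cJ$. Since $\cB$ is hereditary,
\begin{equation}\label{interior}
\text{no member of $\cH$ is contained in the interior of a member of $\cB$.}
\end{equation}
Let $\cM$ consist of those members of $\cB$ that are minimal elements of $\cH$ under inclusion. We cover $\cB\setminus\cM$ and $\cM$ separately.

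{\it Step 1. The members of $\cB\setminus\cM$.} We claim that there is a countable $\cB_0\subseteq\cB$ such that every $I=[l,h]\in\cB\setminus\cM$ is contained in a member of $\cB_0$.

If $I\notin\cH$, then $I$ is contained in a member of $\cB$ with rational endpoints. Otherwise, $I$ strictly contains some $J\in\cH$, which shares an endpoint with $I$ by \eqref{interior}. By symmetry, suppose that $J=[l,\tilde h]$ with $\tilde h<h$, and choose a rational $e\in(\tilde h,h)$. Then $[l,e]\in\cB$, and \eqref{interior} shows that
$$l=\min\{y\mid[y,e]\in\cB\}.$$
So only countably many $l$ occur in this way. For each of them, the members of $\cB$ with left endpoint $l$ form a chain with a countable cofinal subfamily. This proves the claim.

Enumerate $\cB_0$, and attach to its $k$-th member $I$ a number $\delta>0$ with $I^{2\delta}\in\cG_{i+k}$. These pairs satisfy (a) and (c).

{\it Step 2. The members of $\cM$.} Distinct members of $\cM$ are incomparable under inclusion. Hence each is determined by its midpoint $c$, and we may write
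$$\cM=\{I(c)=[l(c),h(c)]\mid c\in\Gamma\},\qquad\Gamma\subseteq(0,1),$$
with $l$ and $h$ increasing. As $l(c)+h(c)=2c$, both functions are $2$-Lipschitz. For $c\les\tilde c$ in $\Gamma$, put $P(c,\tilde c)=[l(c),h(\tilde c)]$. This interval has its endpoints in $F$, and contains $I(y)$ for all $y\in\Gamma\cap[c,\tilde c]$.

If $J\in\cH$ and $J\subseteq P(c,\tilde c)$, then the midpoint of $J$ lies in $[c,\tilde c]$. Indeed, the right endpoint of $J$ is at least $h(c)$ by the minimality of $I(c)$, and its left endpoint is at most $l(\tilde c)$ by the minimality of $I(\tilde c)$. Since $\cH$ is closed, compactness now shows that for any neighborhood $U$ of $[c,\tilde c]$ and all small $\delta>0$,
\begin{equation}\label{midpoint}
\text{every $J\in\cH$ with $J\subseteq P(c,\tilde c)^{2\delta}$ has its midpoint in $U$.}
\end{equation}

Each $y\in\Gamma$ has an open neighborhood $O_y\subseteq\dbR$ such that $P(c,\tilde c)\in\cG_i$ for all $c\les\tilde c$ in $\Gamma\cap O_y$. Divide each component of $\bigcup_yO_y$ into a two-sided sequence of adjacent compact intervals $Q$, each contained in some $O_y$. For each $Q$ meeting $\Gamma$, choose a strictly increasing sequence $(c_k)$ in $\Gamma\cap Q$, indexed by a finite or infinite interval of integers, such that the intervals $[c_k,c_{k+1}]$ cover $\Gamma\cap Q$. If $\Gamma\cap Q$ is a single point, use that one degenerate interval instead.

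Give each $[c_k,c_{k+1}]$ an open interval $U$ as a neighborhood. Choose it inside the union of $Q$ and its two neighbors, and so that it excludes $c_{k-1}$ and $c_{k+2}$ whenever these exist. Every real number then belongs to only finitely many of the sets $U$. Finally, attach to $I=P(c_k,c_{k+1})$ a number $\delta>0$ so small that $I^{2\delta}\in\cG_i$ and \eqref{midpoint} holds. These pairs satisfy (a). They satisfy (c) by \eqref{midpoint}, because every $J\notin\cB$ belongs to $\cH$.

The pairs from the two steps together satisfy (a)--(c).
\end{proof}

\subsection{Proof of the main theorem, and some consequences}

\begin{proof}[Proof of Theorem \ref{main}]
If $\Sigma_0=\Delta$, take $M_j=N_j=0$ for all $j$, with the other data arbitrary. The constant in Lemma \ref{upper}(i) is then independent of $j$. Hence $\|\eta\|_q\les K\|b(\eta)\|_q$ on each $\cZ^q$, and $\Sigma=\widehat\Sigma=\Delta$ by Lemma \ref{reduction}(i).

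Now let $\Sigma_0\ne\Delta$. The map $(p,r)\mapsto[1/r',1/p']$ is a homeomorphism of $\Delta$ onto $\cJ$. Let $\cB$ be the image of $\Delta\setminus\Sigma_0$. It is hereditary by (R1), and it is a $G_\delta$ set by (R2). The union of its members is
$$F=\{1/p'\mid(p,p)\notin\Sigma_0\},$$
which is relatively closed in $(0,1)$ by (R3). Take $I_j$ and $\delta_j$ from Lemma \ref{cover}, and put
$$[l_j,h_j]=I_j^{\delta_j},\qquad\pi_j=c\,2^{-j}e^{-1/\delta_j},$$
where $c$ is the normalizing constant. Then
\begin{equation}\label{moments}
\sum_j\pi_j\delta_j^{-a}<\infty,\qquad\forall a>0.
\end{equation}
Choose $M_j$, and then $N_j\ges M_j$, so large that
$$\pi_j2^{M_j\delta_j}\ges j,\qquad N_j\delta_j\ges M_j.$$
Define $\e$ by \eqref{sign}. Fix $(p,r)\in\Delta$, and let $J=[1/r',1/p']$.

\smallskip

{\it Case 1: $(p,r)\notin\Sigma_0$.} For infinitely many $j$ we have $J\subseteq I_j$, that is,
$$1/r'-l_j\ges\delta_j,\qquad h_j-1/p'\ges\delta_j.$$
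For these $j$, Lemma \ref{lower} gives $\|\eta^j\|_{p'}\ges j$ and $\|b(\eta^j)\|_{r'}\les4$. By Lemma \ref{reduction}(ii), $(p,r)\notin\widehat\Sigma$.

\smallskip

{\it Case 2: $(p,r)\in\Sigma_0$ and $r<p$.} Let $\eta\in\cZ^{r'}$. For all but finitely many $j$, we have $J\not\subseteq I_j^{2\delta_j}$. For each such $j$ there is a $q\in\{p',r'\}$ with $\dist(1/q,[l_j,h_j])\ges\delta_j$. Since $p'\les q\les r'$, Lemma \ref{upper}(ii) gives
$$\|\eta\|_{p',j}\les\frac K{\delta_j}\big(|\dbE\eta|+\|b(\eta)\|_{r',j}\big).$$
By Lemma \ref{upper}(i), this holds for all $j$ after $K$ is enlarged. Let $1/a=1/p'-1/r'$, and apply H\"older's inequality with the weights $\pi_j$. Using \eqref{moments} and \eqref{mean}, we get
$$\|\eta\|_{p'}=\Big(\sum_j\pi_j\|\eta\|_{p',j}^{p'}\Big)^{1/p'}\les K\Big(\sum_j\pi_j\delta_j^{-a}\Big)^{1/a}\big(|\dbE\eta|+\|b(\eta)\|_{r'}\big)\les K\|b(\eta)\|_{r'}.$$
By Lemma \ref{reduction}(i), $(p,r)\in\Sigma$.

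\smallskip

{\it Case 3: $(p,r)\in\Sigma_0$ and $r=p$.} Here $2\delta\equiv\dist(1/p',F)>0$. For all large $j$, we have $1/p'\notin I_j$ and $\delta_j\les\delta$. Since the endpoints of $I_j$ lie in $F$, it follows that $\dist(1/p',[l_j,h_j])\ges\delta$. Use Lemma \ref{upper}(ii) for these $j$, and Lemma \ref{upper}(i) for the finitely many others. We obtain
$$\|\eta\|_{p',j}\les K\big(|\dbE\eta|+\|b(\eta)\|_{p',j}\big),\qquad\eta\in\cZ^{p'},$$
with $K$ independent of $j$. Summing over $j$ as above and using \eqref{mean} gives $\|\eta\|_{p'}\les K\|b(\eta)\|_{p'}$. Thus $(p,p)\in\Sigma$.

\smallskip

We have shown that $\widehat\Sigma\subseteq\Sigma_0\subseteq\Sigma$. As $\Sigma\subseteq\widehat\Sigma$, the three sets coincide.

It remains to prove the last assertion, which holds for any choice of the data. By \eqref{split} and \eqref{mean}, we have $|\dbE\eta|\les K\|\dbK^*\eta\|_{(p')}$ for all $\eta\in L^{p'}$. So $\dbK(\dbU^p)$ contains the deterministic vectors, by Proposition \ref{dual}(i). If $\dbK^*\eta=0$, then $\eta$ is a zigzag with $b(\eta)=0$, and $\eta=0$ by Lemma \ref{upper}(i). Hence $\dbK(\dbU^p)$ is dense in $L^p$.
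\end{proof}

Theorems \ref{necessary} and \ref{main} together give the following classification.

\begin{corollary}\label{classification}
Consider systems \eqref{state} with bounded coefficients.

{\rm(i)} A subset of $\Delta$ is the region $\Sigma$ of such a system if and only if it satisfies {\rm(R1)--(R3)}.

{\rm(ii)} Let $O\subseteq(1,\infty)$. There is such a system that, for $p\in(1,\infty)$, is $L^p$-exactly controllable by $\dbU^p$ precisely when $p\in O$, if and only if $O$ is open. The same is true with $\cU^p$ in place of $\dbU^p$.

{\rm(iii)} Let $\varphi$ be nondecreasing and right continuous on $(1,\infty)$, with $1<\varphi(p)<p$. Then there is such a system with $\Sigma=\widehat\Sigma=\{(p,r)\in\Delta\mid r\les\varphi(p)\}$.
\end{corollary}

\begin{proof}
Part (i) and the necessity in (ii) are immediate. For the sufficiency in (ii), apply Theorem \ref{main} to $\Sigma_0=\{(p,r)\in\Delta\mid r<p\text{ or }p\in O\}$. The set in (iii) is monotone, is relatively closed in $\Delta$, and misses the diagonal. So Theorem \ref{main} applies to it as well.
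\end{proof}

\begin{remark}
In \eqref{model}, the matrix $DD^\top=\operatorname{diag}(\chi_1,\chi_2)$ is a deterministic orthogonal projection of rank at least $n-1$, and it equals $I$ outside $[T/4,T/2]$. Thus the independence of $p$ in \cite[Theorem 3.7]{WYYY} can already fail when $D$ loses one rank on part of the time interval. Part (iii) of the corollary shows that allowing a small loss of integrability, as in \cite[Theorem 3.2]{WYYY}, does not make the exponents irrelevant.
\end{remark}

\begin{remark}
For the classes $\cU^r$, regularity in time does not help either. Replace $\chi_1$, $\chi_2$ and $\one_{[S,T]}$ by $C^\infty$ functions whose zero sets are $\overline{E_1}$, $\overline{E_2}$ and $[0,S]$. Rescaling the coordinates of $u$ shows that the set of possible pairs $(Bu,Du)$ is unchanged, and hence so is $\widehat\Sigma$.
\end{remark}

\section{The Other Classes of Controls}

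We now turn to the classes attached in \cite{WYYY} to unbounded coefficients. Let $1<p<\rho\les\infty$ and $2<\sigma\les\infty$. Put $q=p'$, and define
$$\frac1{\bar p}=\frac1p-\frac1\rho,\qquad\frac1{\bar q}=\frac1q+\frac1\rho,\qquad\frac1\mu=\frac12-\frac1\sigma,\qquad\frac1\nu=\frac12+\frac1\sigma.$$
With the Euclidean target spaces omitted, the two settings of \cite{WYYY} are as follows.

\medskip

{\bf(H2)} $B\in L^\rho_\dbF(\Omega;L^\nu(0,T))$ and $D_k\in L^\rho_\dbF(\Omega;L^\sigma(0,T))$. The class of controls is
$$\dbU^{p,\rho,\sigma}=L^{\bar p}_\dbF(\Omega;L^\mu(0,T)).$$

{\bf(H2)$'$} $p\ges2$, $B\in L^\nu_\dbF(0,T;L^\rho(\Omega))$ and $D_k\in L^\sigma_\dbF(0,T;L^\rho(\Omega))$. The (restricted) class of controls is
$$\dbU_{\rm res}^{p,\rho,\sigma}=L^\mu_\dbF(0,T;L^{\bar p}(\Omega)).$$

When $\rho=\sigma=\infty$, hypothesis (H2) is (H2)$_\infty$, and we have $\dbU^{p,\infty,\infty}=\dbU^p$ and $\dbU_{\rm res}^{2,\infty,\infty}=\dbU^2$. These are the only cases in which exact controllability is possible.

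\begin{theorem}\label{nogo}
Let {\rm(H1)} hold, with $1<p<\rho\les\infty$ and $2<\sigma\les\infty$.

{\rm(i)} If {\rm(H2)} holds and \eqref{state} is $L^p$-exactly controllable by $\dbU^{p,\rho,\sigma}$, then $\rho=\sigma=\infty$.

{\rm(ii)} If {\rm(H2)$'$} holds and \eqref{state} is $L^p$-exactly controllable by $\dbU_{\rm res}^{p,\rho,\sigma}$, then $\rho=\sigma=\infty$ and $p=2$.
\end{theorem}

\begin{proof}
Let $\|\cdot\|_\dagger$ be the norm of $L^{\bar q}_\dbF(\Omega;L^\nu(0,T))$ in case (i), and that of $L^\nu_\dbF(0,T;L^{\bar q}(\Omega))$ in case (ii). By \cite[Theorem 4.2]{WYYY}, controllability implies $\|\eta\|_q\les K\|\dbK^*\eta\|_\dagger$ for all $\eta\in L^q$.

Given a bounded progressively measurable process $Z_1$ with values in $\dbR^n$, put $Z_k=0$ for $k>1$. Solve the equation in \eqref{adjoint} forward from $Y(0)=0$, and let $\eta=Y(T)$. Then $\|Y^*\|_a\les K\|Z_1\|_{(a)}$ for $a=q,2q$, and $\|Z_1\|_{(q)}\les K\|\eta\|_q$. Hence
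\begin{equation}\label{test}
\|Z_1\|_{(q)}\les K\|B^\top Y+D_1^\top Z_1\|_\dagger.
\end{equation}
Fix a unit vector $e\in\dbR^n$. For $0<h\les T/2$ and $G\in\cF_{T/2}$ with $\dbP(G)>0$, take
$$Z_1=h^{-1/2}\one_G\one_{[T-h,T]}e.$$
Then $\|Z_1\|_{(a)}=\dbP(G)^{1/a}$, and $Y$ vanishes outside $[T-h,T]\times G$. The constants below do not depend on $h$ or $G$.

(i) Let $R_h=\|B\|_{L^\nu(T-h,T)}+\|D_1\|_{L^\sigma(T-h,T)}$, which belongs to $L^\rho(\Omega)$. Almost surely,
$$\|B^\top Y+D_1^\top Z_1\|_{L^\nu(0,T)}\les R_h\one_G(Y^*+\one_G).$$
By \eqref{test} and H\"older's inequality, $1\les K\|R_h\one_G\|_\rho$. If $\rho<\infty$, this fails when $\dbP(G)$ is small. So $\rho=\infty$ and $\bar q=q$. Taking $G=\Omega$ and using the Cauchy--Schwarz inequality instead, we get $1\les K\|R_h\|_{2q}$. If $\sigma<\infty$, this fails as $h\to0$, by dominated convergence.

(ii) Applying H\"older's inequality at each fixed time, we obtain from \eqref{test} that
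$$1\les K\Big[\int_{T-h}^T\Big(\|\one_GB(t)\|_\rho+h^{-1/2}\|\one_GD_1(t)\|_\rho\Big)^\nu dt\Big]^{1/\nu}.$$
If $\rho<\infty$, the right side tends to $0$ as $\dbP(G)\to0$ with $h$ fixed, by dominated convergence. The right side is also bounded by
$$K\big(\|B\|_{L^\nu(T-h,T;L^\rho(\Omega))}+\|D_1\|_{L^\sigma(T-h,T;L^\rho(\Omega))}\big),$$
which tends to $0$ with $h$ if $\sigma<\infty$. Hence $\rho=\sigma=\infty$, $\nu=2$ and $\bar q=q$.

Finally, suppose that $p>2$. Partition $\Omega$ into events $G_1,\dots,G_N\in\cF_{T/2}$ of equal probability, and $[T-h,T]$ into intervals $Q_1,\dots,Q_N$ of equal length. Take
$$Z_1=(N/h)^{1/2}\sum_{i=1}^N\one_{G_i}\one_{Q_i}e.$$
Then $\int_0^T|Z_1|^2dt=1$ almost surely, whereas $\|Z_1\|_\dagger=N^{1/2-1/q}$. So \eqref{test} gives
$$1\les K\big(\|B\|_{L^2(T-h,T;L^\infty(\Omega))}+N^{1/2-1/q}\big).$$
Since $q<2$, this fails for small $h$ and large $N$.
\end{proof}

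\begin{remark}
Theorem \ref{nogo} does not contradict the equivalences in \cite[Sections 4 and 5]{WYYY}. It identifies the parameters for which the equivalent statements can be true. In particular, \cite[Theorem 5.1]{WYYY} assumes $\bar p=\mu$, and \cite[Theorem 5.3]{WYYY} uses the restricted class. The norm optimal control problems of those two theorems can therefore be solvable for all targets only if $p=2$ and $\rho=\sigma=\infty$. For the classes $\dbU^p$ that remain, Corollary \ref{classification} describes all the possibilities.
\end{remark}

\end{document}
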